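# On asymptotic normality of the kernel mode estimator at a symmetric kink

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ziegler (2003) states that the kernel mode estimator is asymptotically normal at rate $\sqrt{nh^3}$ when the density has a kink at the mode which is symmetric up to second order. We show that this statement is false in general and determine its exact range of validity. Under Ziegler's assumptions, a non-degenerate normal limit exists at this rate if and only if the one-sided second derivatives at the mode are negative and an explicit kink term tends to zero. The limit then has the stated variance, but the stated mean must be divided by the second derivative. The proof of normality needs only variance bounds and Lindeberg's theorem.

*AMS subject classification:* 62G05, 62G07, 62G20

*Key words and phrases:* mode, kernel density estimator, kink, asymptotic normality, quadratic approximation

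## 1 Introduction

Let $X_1,X_2,\dots$ be i.i.d. with a univariate density $f$ whose mode $\theta$ is well separated:

$$f(\theta)>\sup_{|x-\theta|>\delta}f(x)\quad\text{for all }\delta>0. \tag{1}$$

Given a kernel $K$ and bandwidths $h=h_n>0$, we estimate $\theta$ by any measurable maximizer $\theta_n$ of

$$f_n(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big).$$

For smooth $f$, the limit law of $\theta_n$ was studied by Parzen (1962), Eddy (1980) and Romano (1988). Multivariate versions are in Mokkadem and Pelletier (2003) and Yamasaki and Tanaka (2023), and Chacón (2018) gives a survey. Non-smooth peaks are treated by Ehm (1996) and Ziegler (2003). The main theorem of the last paper asserts that $\sqrt{nh^3}(\theta_n-\theta)$ remains asymptotically normal at a symmetric kink, provided $K(0)=0$.

That theorem cannot be proved as printed, because it is false. For example, it fails for the Laplace density with every admissible kernel and bandwidth. We therefore prove it, with a corrected mean, under an additional Assumption $\mathcal C$. We then show that without $\mathcal C$ there is no non-degenerate normal limit at this rate. Our proof thus covers every case in which the original assertion is true.

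There are two established routes to such a result. Parzen's route, which Ziegler follows, linearizes the equation $f_n'(\theta_n)=0$. It needs uniform convergence of $f_n''$ near $\theta$, for which Ziegler imports a strong uniform limit theorem, and this convergence breaks down at a kink. Eddy's route, for smooth densities, shows that the rescaled estimator converges weakly, as a process, to a random parabola. A local approximation of this kind has to be supplemented by an argument confining the maximizer to the local scale.

We also compare $f_n$ with a parabola, but we bound the random error on the whole line by a single weighted integral. The rate and the limit law then follow from the same inequality. No estimate of $f''$, exponential inequality, functional limit theorem or preliminary rate is needed. The final comparison with the vertex of the parabola is a standard device of M-estimation (Pollard, 1985; van der Vaart, 1998, proof of Theorem 5.23), and bounding a function by an integral of its derivative is classical. The simplification lies in combining the two through (14) below.

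Section 2 lists the assumptions and section 3 contains the complete proof of normality. Section 4, which that proof does not use, gives the counterexamples and the converse.

## 2 Assumptions

From now on $\theta=0$, which is no loss of generality. Assumptions $\mathcal F$, $\mathcal K$ and $\mathcal H$ are Ziegler's, with the evident misprints in the one-sided limits corrected.

**Assumption $\mathcal F$.** The density $f$ satisfies (1), is continuous at $0$, and is twice continuously differentiable in a punctured neighborhood of $0$. The following limits exist and are finite, for some $1<\alpha\le2$:

$$a:=f'(0-)=-f'(0+),\qquad b:=f''(0-)=f''(0+)\ne0,$$

$$q_\pm:=\lim_{x\to0\pm}|x|^{-\alpha}\big(f'(x)-f'(0\pm)-bx\big).$$

**Remarks** (a) The last condition is quasi-smoothness of $f'$ in the sense of Liebscher (1990). In Ziegler's notation, $b=f''(\theta)$ and $q_++q_-=(f')_\alpha(\theta)$.

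(b) By (1), $a\ge0$. The function $g(x):=f(x)+a|x|$ is twice continuously differentiable in a full neighborhood of $0$, with $g''(0)=b$ and

$$g'(x)=bx+q_\pm|x|^\alpha+o(|x|^\alpha)\qquad(x\to0\pm). \tag{2}$$

**Assumption $\mathcal K$.**

$$K\text{ is an even, continuously differentiable probability density vanishing outside }[-1,1], \tag{3}$$

$$K(0)=0,\text{ and }K''\text{ exists, is continuous and has bounded variation.} \tag{4}$$

**Assumption $\mathcal H$.** For some $c\ge0$,

$$h\to0,\qquad nh^5/\log n\to\infty,\qquad nh^{3+2\alpha}\to c^2. \tag{5}$$

The additional condition is the following.

**Assumption $\mathcal C$.** We have $b<0$ and

$$a\sqrt{nh^3}\int_0^{s/\sqrt{nh^5}}K(z)\,dz\to0\quad\text{for every }s>0. \tag{6}$$

**Remarks** (a) Condition (6) is automatic if $a=0$ or if $K$ vanishes in a neighborhood of $0$.

(b) Since $K(0)=K'(0)=0$, the expression in (6) equals

$$\frac{a\,(K''(0)+o(1))\,s^3}{6\,nh^6}. \tag{7}$$

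Thus (6) holds whenever $nh^6\to\infty$, in particular if $c>0$ and $\alpha>3/2$. If $aK''(0)>0$, then (6) is equivalent to $nh^6\to\infty$.

## 3 Toward the limit law

We write $\|\cdot\|$ for the norm of $L^2(\mathbb R)$ and put

$$r=(nh^3)^{-1/2},\qquad \varepsilon=\varepsilon_n=\frac rh=(nh^5)^{-1/2},$$

$$B=(q_++q_-)\int_0^1z^\alpha K(z)\,dz,\qquad\tau^2=f(0)\|K'\|^2>0.$$

Both $r$ and $\varepsilon$ tend to zero. The normalized estimator $T_n=\theta_n/r$ maximizes

$$M_n(s)=\frac{f_n(rs)-f_n(0)}{r^2},$$

whose slope at the origin is $Z_n=f_n'(0)/r$. The kink enters through

$$\Psi(x)=a\int\big(|x-z|-|z|\big)K(z)\,dz,\qquad D_n(s)=\frac h{r^2}\,\Psi(\varepsilon s).$$

These functions are convex, even and zero at the origin, hence nonnegative. Since $\Psi'(x)=2a\int_0^xK$, the expression in (6) is $D_n'(s)/2$. Convexity gives $D_n(s)\le sD_n'(s)\le D_n(2s)$ for $s>0$, so

$$(6)\iff D_n\to0\text{ uniformly on bounded sets.} \tag{8}$$

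**Proposition** *Under $\mathcal F$, $\mathcal K$ and $\mathcal H$:*

(i) $Z_n\xrightarrow{\mathcal L}N(cB,\tau^2)$.

(ii) $\theta_n\to0$ *in probability.*

(iii) *For any random variables $S_n$ with $rS_n\to0$ in probability,*

$$M_n(S_n)=Z_nS_n+\frac b2S_n^2-D_n(S_n)+o_P(1)(1+S_n^2). \tag{9}$$

**Proof** Let $W=f_n-\mathbb Ef_n$ and $g_h(x)=\int g(x-hz)K(z)\,dz$. Since $\mathbb Ef_n(x)=\int f(x-hz)K(z)\,dz$, for small $|x|$ and $h$ we have

$$\mathbb Ef_n(x)-\mathbb Ef_n(0)=g_h(x)-g_h(0)-h\Psi(x/h). \tag{10}$$

(i) By (10), (2) and the symmetry of $K$,

$$\mathbb EZ_n=\frac{g_h'(0)}r=\frac{h^\alpha}r\,(B+o(1))\to cB.$$

Moreover, $Z_n$ is the sum of the i.i.d. variables $(nh)^{-1/2}K'(-X_i/h)$, which tend to zero uniformly, and

$$\operatorname{Var}Z_n=\int K'(z)^2f(-hz)\,dz-h\Big(\int K'(z)f(-hz)\,dz\Big)^2\to\tau^2.$$

Lindeberg's theorem gives (i).

(ii) Bounding variances by second moments and integrating over $x$ gives $\mathbb E\|W\|^2\le\|K\|^2/(nh)$ and $\mathbb E\|W'\|^2\le\|K'\|^2/(nh^3)$. Since

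$$W(x)^2=2\int_{-\infty}^xWW'\le2\|W\|\,\|W'\|,$$

the Cauchy–Schwarz inequality yields $\mathbb E\sup W^2=O(1/(nh^2))\to0$. For fixed $\delta>0$ and $h<\delta$,

$$\sup_{|x|>2\delta}\mathbb Ef_n(x)\le\sup_{|x|>\delta}f(x)<f(0)=\lim\mathbb Ef_n(0).$$

Hence $P(|\theta_n|>2\delta)\to0$.

(iii) Put $Y_n(t)=(W'(rt)-W'(0))/r$. Apply Taylor's formula to $g_h$ in (10), and write $W(rs)-W(0)$ as the integral of $W'$. For small $|rs|$ and $h$ this gives

$$M_n(s)=Z_ns+\frac{g_h''(\xi)}2s^2-D_n(s)+\int_0^sY_n(t)\,dt \tag{11}$$

with some $|\xi|\le|rs|$. As $g''$ is continuous,

$$g_h''(\xi)\to b\qquad\text{when }(\xi,h)\to(0,0). \tag{12}$$

It remains to bound the integral. The variable $Y_n(t)$ is the centered sum of the i.i.d. terms $(nh)^{-1/2}\{K'(\varepsilon t-X_i/h)-K'(-X_i/h)\}$. Since $f\le f(0)$,

$$\mathbb EY_n(t)^2\le f(0)\,\|K'(\cdot+\varepsilon t)-K'\|^2. \tag{13}$$

For all real $s$ simultaneously,

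$$\Big|\int_0^sY_n(t)\,dt\Big|\le(1+s^2)\,\Delta_n,\qquad\Delta_n:=\int_{-\infty}^\infty\frac{|Y_n(t)|}{1+t^2}\,dt. \tag{14}$$

The right side of (13) is at most $4\tau^2$, and it tends to zero for each $t$ because $\varepsilon\to0$. By Fubini's theorem and dominated convergence, $\mathbb E\Delta_n\to0$. Now (9) follows from (11), (12) and (14). $\square$

Suppose now that $\mathcal C$ holds as well. We compare $T_n$ with the vertex $S_n=-Z_n/b$ of the parabola in (9). By (i), $S_n=O_P(1)$, so $D_n(S_n)=o_P(1)$ by (8). Expansion (9) applies to $S_n$ and, by (ii), to $T_n$. Since $D_n(T_n)\ge0$ and $T_n^2\le2(T_n-S_n)^2+2S_n^2$, we get

$$0\le M_n(T_n)-M_n(S_n)\le-\Big(\frac{|b|}2-o_P(1)\Big)(T_n-S_n)^2+o_P(1).$$

Thus $T_n=-Z_n/b+o_P(1)$. Together with (i), this proves:

**Theorem 1** *Under $\mathcal F$, $\mathcal K$, $\mathcal H$ and $\mathcal C$,*

$$\sqrt{nh^3}\,(\theta_n-\theta)\xrightarrow{\mathcal L}N(\mu,\sigma^2),$$

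*where*

$$\mu=-\frac{c\,(q_++q_-)}{b}\int_0^1z^\alpha K(z)\,dz,\qquad\sigma^2=\frac{f(\theta)}{b^2}\int_{-1}^1K'(z)^2\,dz.$$

**Remarks** (a) The proof did not use (4), and it needed only $nh^5\to\infty$ in place of the middle condition of (5). Theorem 1 therefore holds under these weaker assumptions. With $a=0$ it includes the classical smooth case for every kernel satisfying (3). For smooth densities, conditions of this weaker type go back to Eddy (1980).

(b) Ziegler's mean is $-cB$, without the divisor $b$. The divisor is also present in the known formula for the smooth case (Romano, 1988; see Chacón, 2018, section 2.2).

(c) Identity (10) shows where the original proof fails. It gives

$$\mathbb Ef_n''(x)=g_h''(x)-\frac{2a}h\,K\Big(\frac xh\Big).$$

If $K(0)=0$, the last term is eventually zero at each fixed $x$. For $a>0$, however, its supremum over any neighborhood of $0$ is of order $1/h$. So the uniform convergence asserted in formula (23) of Ziegler (2003) fails whenever there is a kink.

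## 4 Necessity of the additional assumption

We begin with a direct counterexample to the printed theorem. Take

$$K(z)=\tfrac{315}{32}\,z^2(1-z^2)_+^3,\qquad f(x)=\tfrac37\,(1-|x|)_+\,(2+|x|+x^3).$$

Then $\mathcal K$ holds with $K''(0)>0$. On $[-1,1]$ we have $0\le f(x)\le\frac37(2-|x|)$, and $\mathcal F$ holds with $\alpha=2$, $a=3/7$, $b=-6/7$ and $q_\pm=9/7$.

The bandwidth $h=n^{-2/11}$ satisfies $\mathcal H$ with $c=0$. Since $b<0$, the inequality $M_n(T_n)\ge0$ and (9) give first $T_n=O_P(1)$ and then $D_n(T_n)=O_P(1)$. But $nh^6\to0$, so (7) shows that $D_n(s)\to\infty$ for every $s\ne0$. Hence $T_n\to0$ in probability, whereas the printed theorem predicts a limit with positive variance.

With $h=n^{-1/7}$ instead, $\mathcal C$ holds and $c=1$. Theorem 1 gives the mean $7B/6>0$, whereas the printed mean is $-B<0$.

In general we have the following converse.

**Theorem 2** *Assume $\mathcal F$, $\mathcal K$ and $\mathcal H$. If $\sqrt{nh^3}(\theta_n-\theta)$ converges in law to a normal distribution with positive variance, then $\mathcal C$ holds.*

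**Proof** Let $v>0$ be the standard deviation of the limit, and put $p=\tau/v$ and $\lambda=p+b$. We first show that

$$D_n(s)\to\lambda s^2/2\quad\text{uniformly on bounded sets,} \tag{15}$$

and then that $\lambda=0$.

As $T_n=O_P(1)$, the inequality $M_n(T_n)\ge0$ and (9) give $D_n(T_n)=O_P(1)$. For fixed $s$, we have $D_n(s)\le D_n(T_n)$ on the event $|T_n|\ge|s|$, whose probability has a positive limit. So the sequence $D_n(s)$ is bounded.

A pointwise bounded sequence of convex functions on $\mathbb R$ has a locally uniformly convergent subsequence (Rockafellar, 1970, Theorem 10.9). Every subsequence therefore has a further one along which $D_n\to D$ locally uniformly and, by tightness, $(Z_n,T_n)\xrightarrow{\mathcal L}(Z,T)$. Put $V(s)=D(s)-bs^2/2$. Using (9), pass to the limit in $M_n(T_n)\ge M_n(s)$ for each fixed $s$. Since $V$ is continuous, every point $(z,t)$ in the support of $(Z,T)$ satisfies

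$$V(s)-V(t)\ge z(s-t)\quad\text{for all }s. \tag{16}$$

Adding two such inequalities shows that $(z-z')(t-t')\ge0$ for any two points of the support.

Let $Z^*$ and $T^*$ be the standardized versions of the normal variables $Z$ and $T$. For each $u$, the events $\{Z^*\le u<T^*\}$ and $\{T^*\le u<Z^*\}$ have equal probability. By the monotonicity just shown, at least one of them is null, so both are. Hence $Z^*=T^*$ a.s., that is, $Z=pT+d$ for a constant $d$.

Since $T$ has full support, (16) now gives

$$(pt+d)(s-t)\le V(s)-V(t)\le(ps+d)(s-t)\quad\text{for all }s,t.$$

Thus $V'(t)=pt+d$. As $V$ is even and $V(0)=0$, we get $V(s)=ps^2/2$. This does not depend on the subsequence, so (15) holds. In particular $\lambda\ge0$.

Suppose that $\lambda>0$. Substituting $h=(n\varepsilon_n^2)^{-1/5}$, we can write

$$D_n(s)=n^{1/5}\varepsilon_n^{-8/5}\,\Psi(\varepsilon_ns). \tag{17}$$

By $\mathcal K$, $\Psi(x)=O(x^4)$ as $x\to0$. So $D_n(1)\to\lambda/2$ forces $\varepsilon_n\ge\kappa n^{-1/12}$ for some $\kappa>0$ and all large $n$.

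For large $N$, consider the $N+1$ indices $n=8^k$ with $N\le k\le2N$. The corresponding $\varepsilon_n$ lie in $[\kappa2^{-N/2},1]$, which is covered by $N/2+O(1)$ intervals of the form $[2^{-j-1},2^{-j}]$. Two of these indices, say $n$ and $m\ge8n$, therefore satisfy $s:=\varepsilon_m/\varepsilon_n\in[1/2,2]$. By (17) and (15), as $N\to\infty$,

$$\Big(\frac mn\Big)^{1/5}s^{-8/5}=\frac{D_m(1)}{D_n(s)}=(1+o(1))\,s^{-2}.$$

This gives $8\le m/n=(1+o(1))s^{-2}\le4+o(1)$, a contradiction.

Hence $\lambda=0$. Then $b=-p<0$, and (6) follows from (15) and (8). $\square$

**Remarks** (a) The Laplace density $\frac12e^{-|x|}$ satisfies $\mathcal F$ with $a=b=1/2$. By Theorem 2, no kernel and bandwidth satisfying $\mathcal K$ and $\mathcal H$ give a non-degenerate normal limit for $\sqrt{nh^3}(\theta_n-\theta)$.

(b) Under $\mathcal F$, $\mathcal K$ and $\mathcal H$, the two theorems give simple criteria in two cases. If $K$ vanishes near $0$, a non-degenerate normal limit exists if and only if $b<0$. If $aK''(0)>0$, it exists if and only if $b<0$ and $nh^6\to\infty$.

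## References

Chacón, J.E. (2018). The modal age of statistics. arXiv:1807.02789.

Eddy, W.F. (1980). Optimum kernel estimators of the mode. *Ann. Statist.* **8** 870-882.

Ehm, W. (1996). Adaptive kernel estimation of a cusp-shaped mode. In: Fischer, H. et al. (eds.), *Applied Mathematics and Parallel Computing*, 109-120. Physica-Verlag, Heidelberg.

Liebscher, E. (1990). Kernel estimators for probability densities with discontinuities. *Statistics* **21** 185-196.

Mokkadem, A. and Pelletier, M. (2003). The law of the iterated logarithm for the multivariate kernel mode estimator. *ESAIM Probab. Statist.* **7** 1-21.

Parzen, E. (1962). On estimation of a probability density function and mode. *Ann. Math. Statist.* **33** 1065-1076.

Pollard, D. (1985). New ways to prove central limit theorems. *Econometric Theory* **1** 295-313.

Rockafellar, R.T. (1970). *Convex Analysis.* Princeton University Press.

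Romano, J.P. (1988). On weak convergence and optimality of kernel density estimates of the mode. *Ann. Statist.* **16** 629-647.

van der Vaart, A.W. (1998). *Asymptotic Statistics.* Cambridge University Press.

Yamasaki, R. and Tanaka, T. (2023). Optimal kernel for kernel-based modal statistical methods. arXiv:2304.10046.

Ziegler, K. (2003). On kernel estimation of curves with non-smooth peaks. Preprint M 03/13, Institut für Mathematik, Technische Universität Ilmenau.
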